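# Canonicity over Witnessed Proof Irrelevance: From Consistency to the Boundary at Excluded Middle

Claude

*Autonomous unpublished manuscript*

## Abstract

A type theory that postulates proof irrelevance has closed programs that get stuck on the postulate. Will's consistency theorem for the Eigenius kernel (impredicative $\mathsf{Prop}$, cumulative universes, inductive families, untyped conversion, coercion-free subsumption) shows that none of them proves $\mathsf{False}$. It does not show that they have values the kernel can certify.

We strengthen that theorem under the same hypothesis, ZFC with infinitely many inaccessible cardinals, and without assuming normalization. First, we build a set model relative to any extension of the environment by axioms; an inconsistent extension gives back Will's model, up to coding. Second, we show that every closed term of an inductive family is provably equal to a constructor application. Here data definitions are transparent, and proof irrelevance may be accompanied by extensionality, quotients, definite description and consistent Harrop premises. Third, we locate the boundary among propositional logics. Over proof irrelevance, propositional extensionality and quotients, without description, a set of classically valid propositional schemes leaves every closed natural number provably equal to a numeral *if and only if it does not imply excluded middle*. In that case erasure computes the numeral.

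## 1 Introduction & Motivation

A proof kernel should never certify a contradiction. When it certifies that a number or a witness exists, it should also be able to certify which one.

For the Eigenius kernel, Will [17, Theorem 5.3] establishes the first property. Assuming infinitely many inaccessibles, he gives a set model in which typing is membership, subsumption is inclusion and $\mathsf{False}$ is empty, provided every axiom has an inhabited denotation. We extend this to the second property.

### 1.1 Consistency vs. Canonicity

An environment has *canonicity* if every closed term of an inductive family is provably equal, together with its indices, to a constructor application. It has *numerical canonicity* if every closed term of $\mathsf{Nat}$ is provably equal to a numeral. Canonicity at $\mathsf{False}$ is consistency. At $\mathsf{Or}$ and $\mathsf{Exists}$ it gives the disjunction and existence properties.

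Provable equality is the right notion because the kernel postulates
$$\mathsf{irrel}:\Pi P{:}\mathsf{Prop}.\,\Pi p,q{:}P.\ \mathsf{Id}\,P\,p\,q ,$$
and transport along $\mathsf{irrel}$ never reduces. Even the strong normalization conjectured in [17, Conjecture 3.4] would leave closed normal forms of type $\mathsf{Nat}$ that are not numerals.

### 1.2 Motivating Example: A Cast with No Provable Value

Excluded middle in $\mathsf{Prop}$ cannot be eliminated into data, so one might expect it to be harmless. Assume quotients and propositional extensionality, and put
$$N(\theta):=\mathsf{Quot}\ \mathsf{Nat}\ (\lambda x\,y.\ \theta\wedge x=y),\qquad Z:=\bigl(N(\top)=N(\mathsf{False})\bigr).$$
Case analysis on $Z$ proves $N(\top)=N(\neg Z)$. Insert $0$ into $N(\top)$, cast it to $N(\neg Z)$, and read the number back.

The erased program returns $0$. Yet it is consistent that the term equals $1$ (§5.3). We show that no weaker propositional principle produces such a term.

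### 1.3 Contributions & Road Map

We work in ZFC with inaccessibles $\kappa_1<\kappa_2<\cdots$ throughout. Section 2 fixes our reading of the kernel. In particular, an opaque definition of data counts as an axiom.

- **Semantics over an Observer (§3).** An observer is an extension of the environment by axioms. If the environment's axioms are inhabited in the observer's model, then typing is membership, subsumption is inclusion, and the observer proves every closed inductive term canonical (Theorem 3.6). Will's theorem is, up to coding, the case of an inconsistent observer.
- **Canonicity for Axioms & Premises (§4).** An environment can observe itself. This gives canonicity for $\mathsf{irrel}$, alone or with extensionality, quotients, description and consistent Harrop premises (Theorem 4.3).
- **Evaluation & the Boundary at Excluded Middle (§5).** Without description, complete observers give numerical canonicity in consistent environments with disjunctive premises and any non-classical intermediate logic (Theorem 5.2). With quotients and propositional extensionality, excluded middle destroys it (Theorem 5.3).

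The model is a gluing construction in the tradition of Freyd and Shulman [13, 15]. Its treatment of untyped conversion follows Will. Section 6 gives further attributions.

## 2 The Kernel & Provable Identity

### 2.1 Syntax & Conventions

We use the rules of [17, Figures 2–4 and 6]. Write $U_i$ for $\mathsf{Sort}\,i$, so that $\mathsf{Prop}=U_0$ and $U_i:U_{i+1}$. We abbreviate $\mathsf{Id}\,A\,a\,b$ to $a=b$ in formulas. A type in $U_0$ is a *proposition*, and its terms are *proofs*. A type in $U_i$ with $i\ge1$ is a *data type*.

**Core rules.** A $\Pi$-type lies in $U_0$ if its codomain does, and otherwise in the larger of the two universes. A $\Sigma$-type lies in the larger universe. Identity types are propositions, and $\mathsf J\,a\,C\,d\,b\,p:C\,b\,p$ eliminates into every universe. Abstractions carry their domains.

Reduction $\triangleright$ on raw terms consists of $\beta$, projections, unfolding $\delta$, recursion $\iota$, and $\mathsf J\,a\,C\,d\,b\,(\mathsf{refl}\,a')\triangleright d$. Conversion $\equiv$ is joinability. Subsumption $\preceq$ is generated by conversion, transitivity, $U_i\preceq U_j$ for $1\le i\le j$, covariance of $\Pi$ over convertible domains, and the following rules.

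**Knowledge-graph rules.** A *graph type* is an ontology class, $\mathsf{Entity}$, a singleton or a join. Below, $G$ is a graph type.

- Ontology classes and $\mathsf{Entity}$ lie in $U_1$ and are ordered by the subclass relation, with $\mathsf{Entity}$ on top. A resource $r$ inhabits the upward-closed set of those to which it belongs.
- If $a:A:U_i$ with $i\ge1$, then $a:\mathsf{Sing}\,a:U_i$. If also $A\preceq G$, then $\mathsf{Sing}\,a\preceq G$.
- Data types $A,B:U_i$ have a join $A\sqcup B:U_i$ above both. If $A,B\preceq G$, then $A\sqcup B\preceq G$.
- A record type $R$ of level $w\ge1$ is a labelled telescope of types of level at most $w$, and $R:U_{w+1}$. A literal of type $R$ may have extra fields of level at most $w$. We have $R\preceq R'$ if $w\le w'$ and every field of $R'$ occurs in $R$ with a subtype, judged under the telescope of $R$.

**Inductive families.** A family $D:\Pi\Delta_P.\Pi\Delta_I.U_\ell$ has constructors $c_k:\Pi\Delta_P.\Pi\Delta_k.D\,\bar p\,\bar t_k$. Each field $y_j$ is either nonrecursive or has type $\Pi\Theta_j.D\,\bar p\,\bar s_j$.

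As in the usual schema [6], the nonrecursive field types and $\Theta_j,\bar s_j,\bar t_k$ are typed in the preceding environment and do not mention recursive fields. If $\ell\ge1$, the nonrecursive field types and the types in $\Theta_j$ have level at most $\ell$.

The recursor may have a data-valued motive if $\ell\ge1$ or $D$ is a *subsingleton*. A subsingleton has $\ell=0$ and at most one constructor, each of whose fields is a proof or is *forced*. A forced field is an entry of $\bar t_1$ and has exactly the corresponding index type. The $\iota$-rule is
$$\mathsf{rec}\ \bar p\,C\,\bar f\,\bar\imath\,(c_k\,\bar p'\,\bar a)\ \triangleright\ M_k[\bar a^*/\bar y],\qquad M_k:=f_k\,\bar y\,\bigl(\lambda\Theta_j.\ \mathsf{rec}\ \bar p\,C\,\bar f\,\bar s_j\,(y_j\,\Theta_j)\bigr)_j ,$$
where $\bar a^*$ reads the forced fields of a subsingleton from $\bar\imath$ and otherwise agrees with $\bar a$.

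**Conventions.**

1. Levels are numerals, and a polymorphic declaration stands for its instances. The condition for large elimination must hold at each instance. Otherwise a two-constructor family in $\mathsf{Sort}\,u$ would refute $\mathsf{irrel}$ at $u=0$.
2. Annotations are erased. Subsumption rules and record introduction include the formation of their types as premises. This, and the restriction to graph types above, follow the fragment $\mathcal K_1$ through which Will proves his theorem.
3. An opaque definition counts as an axiom unless it is a proof.
4. Environments are countable and declare $\mathsf{Nat},\mathsf{False},\mathsf{And},\mathsf{Or},\mathsf{Exists}$. We put $\top:=\neg\mathsf{False}$.

### 2.2 Subject Reduction & Agreement

The reduction rules form an orthogonal combinatory reduction system, and every such system is confluent [12]. Hence $\equiv$ is a congruence, type formers are injective, and distinct formers are not convertible [17, Theorem 2.4]. Weakening, substitution, context conversion and well-formedness of assigned types follow by the usual inductions on derivations.

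Versions of (1), (3) and (4) below appear in [17]. We give a proof that includes records and yields (2).

**Lemma 2.1 (Subject reduction and agreement).** *In any well-formed environment and context:*

1. *If $t:T$ and $t\triangleright t'$, then $t':T$.*
2. *Any two $\Pi$-types of one term have convertible domains.*
3. *No type is both a proposition and a data type.*
4. *The types of one term are all propositions or all data types.*

*Proof.* A subsumption is a chain of single rules. Each rule for classes, singletons or joins ends in a graph type. Once a chain reaches a graph type, up to conversion, it stays among them. A chain ending in a universe, $\Pi$-, $\Sigma$-, identity, inductive or record type therefore has that former throughout, up to conversion.

An *elimination* $\varepsilon$ is an application or a projection, and $T\cdot\varepsilon$ is its result type on a given term of type $T$.

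> (†) Let $t:T_0\preceq T$, where both are $\Pi$-, $\Sigma$- or record types. If $\varepsilon$ is well typed at $T$, then it is well typed at $T_0$, and $T_0\cdot\varepsilon\preceq T\cdot\varepsilon$.

To prove (†), merge adjacent conversions in the chain. At a conversion use injectivity. At $\Pi$-subsumption substitute the argument in the premise. At record subsumption substitute the projections of $t$.

For (1), induct on the derivation. Steps in subterms use context conversion, and singleton introduction uses $\mathsf{Sing}\,t'\equiv\mathsf{Sing}\,t$. Root $\beta$- and projection steps use (†) and substitution, and $\delta$ is immediate. At a $\mathsf J$-redex, injectivity gives $a\equiv a'\equiv b$.

At an $\iota$-redex, (†) types the arguments in their declared telescopes. Injectivity gives $\bar p'\equiv\bar p$ and $\bar\imath\equiv\bar t_k[\bar a]$, hence $\bar a^*\equiv\bar a$. The contractum thus has type $C\,\bar t_k[\bar a^*]\,(c_k\,\bar p\,\bar a^*)$, which is convertible to the required type.

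For (2) and (3) we prove a stronger claim by induction on $t$. Let $t:T$ and $t:T'$. Apply a well-typed substitution, then a sequence $E$ of eliminations that is well typed from both types, using only conversion to expose formers. By (1), (†) extends to such sequences. Call the resulting types $S,S'$. We claim, up to conversion, that if both are $\Pi$-types then their domains agree, and that if both are universes then both or neither is $U_0$.

If $T$ or $T'$ is a graph type, there is nothing to show. Otherwise (†) lets us assume that both derivations end with the rule for the outermost former of $t$.

- For variables, declared constants and $\mathsf J$, we have $T\equiv T'$.
- If $t$ is an elimination, move that elimination into $E$ and use the induction hypothesis.
- Let $t$ be an abstraction, pair or literal. If $E$ is nonempty, contract its first elimination. Use the hypothesis for the selected component, or for the body with the substitution extended by the argument. If $E$ is empty, the annotation fixes the domain of an abstraction.
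- In the remaining cases $E$ is empty. The hypothesis for the components determines whether a $\Pi$- or $\Sigma$-type lies in $U_0$. For every other type former this is fixed by its rule.

By (1) and (3), being a proposition is invariant under conversion and substitution. By induction on subsumption it is invariant under $\preceq$.

For (4), repeat the induction on $t$ with the claim that $S,S'$ are both propositions or both data types. At singleton introduction, pass to its premise, whose type is also data. For an abstraction or pair with $E$ empty, use the hypothesis for its components. All other cases are unchanged or immediate. ∎

### 2.3 Observers & Identity Classes

An *observer* of an environment $\mathcal E$ is an extension $\mathcal O$ of $\mathcal E$ by countably many axioms that contains $\mathsf{irrel}$. It may be inconsistent. Once $\mathcal O$ is fixed, "closed term" and "provable" refer to $\mathcal O$ unless stated otherwise.

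For closed data $a:A$ and $b:B$, identify $(A,a)$ with $(B,b)$ if $\langle A,a\rangle=\langle B,b\rangle$ is provable in $\Sigma X{:}U_n.X$ for some $n$. Such an equation persists at larger $n$, so this is an equivalence relation. It contains conversion.

Write $[a:A]$ for the *class* of $(A,a)$. All closed proofs get one further class $*$. Let $\mathrm{Cl}(A)$ be the set of classes $[a:A]$.

For closed substitutions $\sigma,\sigma'$ of a context $\Gamma$, write $\sigma\approx\sigma'$ if corresponding components have the same class.

**Lemma 2.2 (Identity classes).**

1. *$[a:A]=[b:A]$ if and only if $\mathsf{Id}\,A\,a\,b$ is provable.*
2. *If $\sigma\approx\sigma'$, they are provably equal as tuples, and $[t\sigma:T\sigma]=[t\sigma':T\sigma']$ whenever $\Gamma\vdash t:T$.*
3. *If $\sigma\approx\sigma'$ and $A$ is a type over $\Gamma$, then $\mathrm{Cl}(A\sigma)=\mathrm{Cl}(A\sigma')$.*

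*Proof.* (1) For proofs use $\mathsf{irrel}$. For data, "if" is congruence. For "only if", eliminate $\langle A,a\rangle=\langle A,b\rangle$ with the motive
$$z\ \mapsto\ \Pi q{:}(A=\mathsf{fst}\,z).\ \mathsf{cast}\,q\,a=\mathsf{snd}\,z,$$
where $\mathsf{cast}$ is defined by $\mathsf J$. The base case holds because $\mathsf{irrel}$ equates $q$ with $\mathsf{refl}\,A$. Instantiate the result at $\mathsf{refl}\,A$.

(2, 3) Package $\Gamma$ as an iterated $\Sigma$-type, and first suppose that the two tuples are provably equal. Congruence under the map sending a tuple to $\langle T,t\rangle$ gives the equation in (2) for data $T$; for proofs it is trivial. Given $a:A\sigma$, let $a':A\sigma'$ be its transport. By $\mathsf J$, the tuples $(\sigma,a)$ and $(\sigma',a')$ are provably equal. So $a$ and $a'$ have the same class, which gives (3).

It remains to show that $\approx$ implies provable equality of tuples, by induction on $\Gamma$. If $(\sigma,a)\approx(\sigma',b)$, form $a'$ as above. Then $a'$ and $b$ have the same class, so they are provably equal by (1). ∎

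## 3 Set-Theoretic Semantics over an Observer

### 3.1 The Interpretation

Fix $\mathcal E$ and an observer $\mathcal O$. Put $\bullet=\emptyset$, $\mathcal V_0=\{\bullet\}$, and $\mathcal V_i=V_{\kappa_i}$ for $i\ge1$. The set of all classes lies in $\mathcal V_1$.

A *point* is a pair $(a,v)$ of a closed typable term and a set, its *value*, with $v=\bullet$ if $a$ is a proof. Its *element* at a type $A$ of $a$ is $([a:A],v)$. Types will denote sets of elements. Write $\lfloor a:A,\,v\rfloor$ for $([a:A],v)$ if $A$ is data, and for $(*,\bullet)$ otherwise.

Values are built with tags $\mathsf{fun},\mathsf{pair},\mathsf{rcd},\mathsf{con}_c,\mathsf{quo}$. We code these so that they differ from each other and from sets of elements; only §5 needs this. Each resource $r$ gets an arbitrary value $\nu(r)\in\mathcal V_1$.

A *valuation* $\gamma$ assigns points to variables, and $t\gamma$ substitutes their terms. Given values for the constants, we define a partial value $[\![t]\!]\gamma$ for each term $t$ of $\mathcal E$ such that $t\gamma$ is typable. We abbreviate
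$$t^\gamma:=(t\gamma,[\![t]\!]\gamma),\qquad \|A\|\gamma:=\{\text{points }(a,v)\mid a:A\gamma,\ ([a:A\gamma],v)\in[\![A]\!]\gamma\}.$$
A valuation is *typed* for $\Gamma$ if its terms form a closed substitution of $\Gamma$. It is *valid* if each of its points also lies in $\|A\|\gamma$, where $A$ is the declared type.

If $t\gamma$ is a proof, then $[\![t]\!]\gamma=\bullet$. Otherwise we recurse on $t$ as follows. A clause is defined when the values it consults are defined and have the required shape.

**Terms.**

- Variables, constants and resources have their assigned values.
- Pairs and literals denote $\mathsf{pair}(v,w)$ and $\mathsf{rcd}\,m$, formed from the values of their components. Projections select a component.
- $[\![\lambda x{:}A.b]\!]\gamma=\mathsf{fun}\,\varphi$, where $\varphi$ sends the element of each $\alpha\in\|A\|\gamma$ to $[\![b]\!](\gamma,\alpha)$.
- $[\![f\,a]\!]\gamma=\varphi([a\gamma:A],[\![a]\!]\gamma)$, where $[\![f]\!]\gamma=\mathsf{fun}\,\varphi$ and $A$ is the domain of $f\gamma$. By Lemma 2.1(2), the choice of $A$ is immaterial.
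- $[\![\mathsf J\,a\,C\,d\,b\,p]\!]\gamma=[\![d]\!]\gamma$.

**Types.** Here $T$ is the closed instance $t\gamma$.

- $U_i$ denotes the set of $\lfloor A:U_i,\,X\rfloor$ with $X\in\mathcal V_{\max(i,1)}$ and $X\subseteq\mathrm{Cl}(A)\times\mathcal V_i$.
- $\Pi x{:}A.B$ denotes the set of $\lfloor f:T,\,\mathsf{fun}\,\varphi\rfloor$ where $\varphi$ is a function on the elements of points of $\|A\|\gamma$, and $(f\,a,\varphi([a:A\gamma],v))\in\|B\|(\gamma,(a,v))$ for all $(a,v)\in\|A\|\gamma$.
- $\Sigma x{:}A.B$ denotes the set of $\lfloor\langle a,b\rangle:T,\,\mathsf{pair}(v,w)\rfloor$ with $(a,v)\in\|A\|\gamma$ and $(b,w)\in\|B\|(\gamma,(a,v))$.
- $\mathsf{Id}\,A\,a\,b$ denotes $\{(*,\bullet)\}$ if $a^\gamma$ and $b^\gamma$ have the same element at $A\gamma$, and $\emptyset$ otherwise.
- An ontology class, or $\mathsf{Entity}$, denotes the set of $\lfloor r:T,\,\nu(r)\rfloor$ for its members $r$.
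- $\mathsf{Sing}\,a$ denotes $\{\lfloor a\gamma:T,\,[\![a]\!]\gamma\rfloor\}$.
- $A\sqcup B$ denotes the set of $\lfloor a:T,\,v\rfloor$ with $(a,v)\in\|A\|\gamma\cup\|B\|\gamma$.
- A record type $R$ of level $w$ denotes the set of $\lfloor u:T,\,\mathsf{rcd}\,m\rfloor$ where $m\in\mathcal V_w$ is a finite map on labels and the points $(u.l,m(l))$ extend $\gamma$ validly along the telescope of $R$.

For typed valuations, write $\gamma\approx\gamma'$ if they have the same element at every variable.

**Lemma 3.1 (Invariance and substitution).**

1. *If $\Gamma\vdash t:T$ and $\gamma\approx\gamma'$, then $t^\gamma$ is defined exactly when $t^{\gamma'}$ is, and they have the same element.*
2. *If $u^\gamma$ is defined, then $[\![t[u/x]]\!]\gamma$ is defined exactly when $[\![t]\!](\gamma,u^\gamma)$ is, and they are equal.*

*Proof.* (1) The classes agree by Lemma 2.2(2), and the test for being a proof agrees by Lemma 2.1(4). For the values, induct on $t$. Each clause mentions closed terms only through classes of typed terms and values of subterms. Lemma 2.2(3) matches the closed terms over which it ranges.

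For example, in the $\Pi$-clause match $f$ with $f'$ of the same class, and each argument $a'$ with $a$ of the same class. Then $f\,a$ and $f'a'$ have the same class by Lemma 2.2(2), and the two values of $B$ agree by induction. The hypothesis for a body also shows that the $\lambda$-clause is single-valued.

(2) Induct on $t$. Both sides have the same closed instance, and values depend only on free variables. ∎

In particular, validity is invariant under $\approx$. Moreover, if $\gamma\approx\gamma'$, each typed extension of $\gamma$ is equivalent to one of $\gamma'$.

### 3.2 Soundness of Reduction & Typing

Call an assignment of values to an initial segment of the constants of $\mathcal E$ *sound* if:

- (a) $(c,[\![c]\!])\in\|A\|$ for each of its constants $c:A$;
- (b) under a typed valuation, each well-typed $\delta$- or $\iota$-redex with a defined value has the same value as its contractum.

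The next two lemmas concern derivations over a segment with a sound assignment.

**Lemma 3.2 (Reduction preserves defined values).** *Let $\Gamma\vdash t:T$, let $t\triangleright t'$, and let $\gamma$ be typed. If $[\![t]\!]\gamma$ is defined, then $[\![t']\!]\gamma=[\![t]\!]\gamma$.*

*Proof.* By Lemma 2.1, $t\gamma$ is a proof exactly when $t'\gamma$ is, so assume neither is. For a step in a subterm, use induction: conversion changes neither classes nor the closed inhabitants of a type.

At a root redex $(\lambda x{:}A.b)\,a$, definedness means that $a^\gamma\in\|A\|\gamma$. The value is then $[\![b]\!](\gamma,a^\gamma)$, and Lemma 3.1(2) applies. Projections and $\mathsf J$ are immediate from their clauses. The remaining cases are (b). ∎

**Lemma 3.3 (Soundness).** *Let $\gamma$ be valid for $\Gamma$. If $\Gamma\vdash t:T$, then $t^\gamma\in\|T\|\gamma$. If $\Gamma\vdash A\preceq B$, then $\|A\|\gamma\subseteq\|B\|\gamma$. All these values are defined.*

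*Proof.* Induct on derivations. By Lemma 2.2(1), each $\|A\|\gamma$ is closed under replacing the term of a point by a provably equal one. By Lemma 3.1, the conditions in the $\Pi$- and record clauses hold of every term in a class once they hold of one.

*Formation.* By Lemma 2.2(3), $\|U_i\|$ consists of the points $(A,X)$ with $A:U_i$, $X\in\mathcal V_{\max(i,1)}$ and $X\subseteq\mathrm{Cl}(A)\times\mathcal V_i$. Every type clause produces elements whose classes lie in $\mathrm{Cl}(T)$; for $\mathsf{Id}$ this is Lemma 2.2(1). A proposition receives a subset of $\{(*,\bullet)\}$, whatever it quantifies over. The size bound for a data type follows from the closure properties of $\mathcal V_i$. For universes and records we also use $\mathcal V_i\in\mathcal V_{i+1}$.

*Introduction.* Variables use validity of $\gamma$, and constants use (a). For an abstraction, apply the hypothesis at every $(a,v)\in\|A\|\gamma$ and note that $(\lambda x{:}A.b)\gamma\,a$ converts to the instance of $b$. Record literals are treated in the same way, using their projections. Pairs, $\mathsf{refl}$, resources and singletons follow from their clauses and Lemma 3.1(2).

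*Elimination.* Application and record projection follow from their type clauses and Lemma 3.1(2). A point of a $\Sigma$-type has the element of an explicit pair of valid points. Lemma 3.1(1) transfers the claim for its projections from that pair.

For $\mathsf J\,a\,C\,d\,b\,p$, the hypothesis for $p$ says that $a^\gamma$ and $b^\gamma$ have the same element. Hence
$$(\gamma,\ a^\gamma,\ (\mathsf{refl}\,a)^\gamma)\ \approx\ (\gamma,\ b^\gamma,\ p^\gamma)$$
as valuations of $\Gamma,\,y{:}A,\,q{:}(a=y)$. Under the first, $\mathsf J\,a\,C\,d\,y\,q$ has the element of $d^\gamma$, which lies in the value of $C\,y\,q$. Lemma 3.1 gives the same under the second.

*Conversion.* Both types have defined values by the induction hypotheses. Lemmas 2.1(1) and 3.2 carry these values to a common reduct.

*Subsumption.* Cumulativity follows from the description of $\|U_i\|$. For $\Pi$-types, the domains have the same points and elements, so the same $\varphi$ works by the hypothesis for the codomains. For records, apply the hypotheses at the valuation given by the projections, and use $\mathcal V_w\subseteq\mathcal V_{w'}$. Inclusion into a join is immediate.

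In the remaining rules the source is an ontology class, a singleton or a join. A point of it has the element of a listed point: a resource, $a^\gamma$, or a point of a summand. The listed point lies in the target, by upward closure of membership or by induction. The provable equality between their terms persists at the supertype, so the given point lies there too. ∎

### 3.3 Inductive Families & the Master Theorem

Let $g$ be a function on the valid valuations of a closed telescope $\Delta$ that respects $\approx$. Write $\Lambda g$ for its curried $\mathsf{fun}$-graph. If $c:\Pi\Delta.T$ has value $\Lambda g$, condition (a) says that $(c\,\delta,g(\delta))\in\|T\|\delta$ for all valid $\delta$. A full application $c\,\bar u$ that is not a proof has a value exactly when the points $\bar u^\gamma$ form a valid valuation. When $T$ is a proposition, read $\bullet$ for $\Lambda g$.

**Lemma 3.4 (Declarations).** *A sound assignment extends to the next transparent definition, opaque proof or inductive declaration.*

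*Proof.* A definition receives the value of its body, with which it shares a class. Now consider a family $D$.

*The family.* Let $(\pi,\xi)$ range over the element tuples of valid valuations of $\Delta_P,\Delta_I$. Given sets $X(\pi,\xi)$, read $D$ as $\Lambda X$. The field types then have values, by Lemma 3.3 for the preceding segment. These values are monotone in $X$, since $D$ occurs only as a final codomain.

Let $F(X)(\pi,\xi)$ consist of all
$$\bigl\lfloor (c_k\,\bar p\,\bar y)\delta:(D\,\bar p\,\bar t_k)\delta,\ \ \mathsf{con}_{c_k}(\text{elements of the fields of }\delta)\bigr\rfloor ,$$
where $\delta$ is valid for $\Delta_P,\Delta_k$ under this reading, and $\bar p,\bar t_k$ have elements $\pi,\xi$. Iterate $F$ from the empty family, taking unions at limits. The stages $X_\alpha$ reach a least fixed point $X$. Interpret $D$ by $\Lambda X$, and constructors by the displayed values.

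*Size.* Let $\ell\ge1$ and fix $\pi$. The element tuples of the nonrecursive fields form a set in $\mathcal V_\ell$. Over each of them, so do those of each $\Theta_j$. Choose an infinite regular $\lambda<\kappa_\ell$ above the cardinalities of all the latter sets.

A constructor instance consults fewer than $\lambda$ earlier elements, all at $\pi$. The iteration at $\pi$ is therefore stationary from $\lambda$ on. By induction on $\alpha\le\lambda$ we have $\bigcup_\xi X_\alpha(\pi,\xi)\in\mathcal V_\ell$. So (a) holds for $D$ and its constructors. For $\ell=0$ no size argument is needed.

*The recursor.* Let $\delta$ be a valid valuation of $\bar p,C,\bar f,\bar\imath,z$. We define a value $\rho(\delta)$, respecting $\approx$, such that
$$(\mathsf{rec}\,\delta,\ \rho(\delta))\in\|C\,\bar\imath\,z\|\delta .$$
Recurse on the first stage $\alpha+1$ at which the element of $z$ enters $X(\pi,\xi)$. There are $k$ and field points $\bar y$, valid for $X_\alpha$, such that $(\bar t_k,c_k\,\bar p\,\bar y)$ and $(\bar\imath,z)$ have the same elements. By the remark after Lemma 3.1, we may take them over the parameter points of $\delta$.

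Every recursive call in $M_k$ concerns an earlier stage. Currying those calls gives valid points for the induction hypotheses of $f_k$. Let $\rho(\delta)$ be the value of $f_k$ at $\bar y$ and these points. Validity of $f_k$ gives the displayed membership for $M_k$ at $(\bar t_k,c_k\,\bar p\,\bar y)$. The $\iota$-rule and Lemmas 2.2(2) and 3.1 transfer it to $\delta$.

If $C$ is proposition-valued, then $\rho(\delta)=\bullet$. Otherwise the elements of $\delta$ determine $k$ and the elements of $\bar y$. For a data family they are stored in the value of $z$. For a subsingleton, each is $(*,\bullet)$ or an entry of $\xi$. So $\rho$ is independent of the choices and respects $\approx$. Interpret $\mathsf{rec}$ by $\Lambda\rho$.

*The $\iota$-rule.* Consider a well-typed redex that is not a proof and has a defined value $\rho(\delta)$. By the proof of Lemma 2.1(1), the points of $\bar a^*$ are typed for $\Delta_k$ over $\bar p$. They have the same elements as the witnesses $\bar y$ for $\delta$. For data these are read from the value of $c_k\,\bar p'\,\bar a$, and for a subsingleton they are proofs or are read from the indices. By Lemma 3.1, the contractum has the value of $M_k$ at $\bar y$, which is $\rho(\delta)$. ∎

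**Definition 3.5 (Obligation over an observer).** $\mathcal E$ *meets its obligation over* $\mathcal O$ if its axioms $c:A$ can successively be given values with $(c,[\![c]\!])\in\|A\|$, the other declarations being interpreted by Lemma 3.4. The additional axioms of $\mathcal O$ need no values.

**Theorem 3.6 (Master theorem over an observer).** *Let $\mathcal E$ meet its obligation over $\mathcal O$.*

1. *Typing and subsumption: for derivations in $\mathcal E$ and valid $\gamma$, $t:T$ implies $t^\gamma\in\|T\|\gamma$, and $A\preceq B$ implies $\|A\|\gamma\subseteq\|B\|\gamma$.*
2. *Constructor forms: if $t:D\,\bar p\,\bar\imath$ is closed in $\mathcal E$, there are a constructor $c_k$ and closed fields $\bar a$ in $\mathcal O$ such that $\mathcal O$ proves the tuples $(\bar\imath,t)$ and $(\bar t_k[\bar a],c_k\,\bar p\,\bar a)$ equal.*
3. *Numerals and resources: every element of $[\![\mathsf{Nat}]\!]$ is that of a numeral. Each closed $\mathcal E$-term of $\mathsf{Nat}$ is $\mathcal O$-provably a numeral, and each closed $\mathcal E$-term of an ontology class is $\mathcal O$-provably one of its members.*
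4. *Consistency: $\mathcal E$ has no closed term of type $\mathsf{False}$.*

*Proof.* Part (1) is Lemmas 3.3 and 3.4. For (2), the element of $t$ lies in $X(\pi,\xi)=F(X)(\pi,\xi)$. Take a witnessing valuation over the points of $\bar p$ and apply Lemma 2.2(2).

For (3), induct on the stages of $\mathsf{Nat}$, using congruence of the successor. Then apply Lemma 2.2(1), together with the clause for ontology classes. Part (4) is (2) for a family without constructors. ∎

**Recovering Will's theorem.** If $\mathcal O$ is inconsistent, every closed type has a closed term and all data lie in one class. The conditions on closed terms become vacuous. Up to the coding of values, the interpretation and obligation are then those of [17, §5.1], and parts (1) and (4) give [17, Theorem 5.3]. An opaque definition meets this obligation with the value of its body.

## 4 Canonicity for Axioms & Premises

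Call a proposition *true* under a valid valuation if its value is nonempty. By Lemma 3.3, a true proposition has a provable closed instance. The clauses give the following rules.

- $\mathsf{False}$ is never true.
- A conjunction is true when both parts are, and a disjunction when one is.
- $\exists x{:}A.P$ is true when $P$ is true at some point of $\|A\|\gamma$.
- $\Pi x{:}A.P$ is true when it is *provable* and $P$ is true at every point of $\|A\|\gamma$.

Each condition is necessary and sufficient. In checking an axiom, the provability requirement on its outer quantifiers is automatic.

### 4.1 Foundational Axioms

The *basic axioms* are $\mathsf{irrel}$, function extensionality, propositional extensionality, the graph eliminators and quotients. The graph eliminators state that every $x:\mathsf{Sing}\,a$ equals $a$, and that a predicate on $A\sqcup B$ holds everywhere if it holds on $A$ and on $B$.

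Quotients are the following group of axioms, for data types $A,B$ and $R:A\to A\to U_0$, with parameters suppressed:

- $\mathsf{Quot}\,A\,R$, in the universe of $A$, and $\mathsf{mk}:A\to\mathsf{Quot}\,A\,R$;
- the implication $R\,a\,b\to\mathsf{mk}\,a=\mathsf{mk}\,b$;
- the principle that a predicate holds everywhere if it holds at every $\mathsf{mk}\,a$;
- $\mathsf{lift}\,f\,h:\mathsf{Quot}\,A\,R\to B$, where $h$ proves that $f:A\to B$ respects $R$;
- the propositional equation $\mathsf{lift}\,f\,h\,(\mathsf{mk}\,a)=f\,a$.

*Description* is a separate group, not counted as basic. It provides $\mathsf{the}\,A\,P\,h:A$ and a proof of $P\,(\mathsf{the}\,A\,P\,h)$, for data $A$ and $h:\exists!x{:}A.P\,x$. Each group is declared as a whole.

**Lemma 4.1 (Foundational axioms).** *The basic axioms and description meet the obligation over every observer.*

*Proof.* All proofs have the same element, which gives $\mathsf{irrel}$. The graph eliminators restate the singleton and join clauses.

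For either extensionality axiom, a true hypothesis is provable. The axiom itself, used in $\mathcal O$, then shows that the two classes agree. The values agree too: they are graphs with the same domain and outputs, or subsets of $\{(*,\bullet)\}$ that are nonempty together.

For quotients, let $X$ be the value of $A$. Let $\sim$ be the equivalence relation on $X$ generated by the true instances of $R$. Give $\mathsf{mk}$ the value $\mathsf{quo}(e/{\sim})$ at $e\in X$, and let $\mathsf{Quot}\,A\,R$ consist of the resulting elements.

A true instance $R\,a\,b$ is provable, so $\mathsf{mk}\,a$ and $\mathsf{mk}\,b$ agree in both class and value. The induction principle is immediate. If $h$ is true, the element of $f\,a$ is constant on each $\sim$-class; give $\mathsf{lift}$ that value. If $q$ has the element of $\mathsf{mk}\,a$, then $\mathcal O$ proves $\mathsf{lift}\,f\,h\,q=f\,a$. This verifies the last two axioms.

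For description, a true hypothesis supplies a point $(a,v)$ at which $P$ is true, whose element is unique with this property. Its uniqueness clause is true, hence provable. So $\mathcal O$ proves $\mathsf{the}\,A\,P\,h=a$, and the value $v$ satisfies both axioms. ∎

### 4.2 Empirical Premises & Master Canonicity

From now on take $\nu(r)=\bullet$. A *vocabulary* consists of axioms declaring sorts $S:U_i$ with $i\ge1$, predicates $Q:\Pi\Delta.U_0$, and functions $g:\Pi\Delta.S$ into such sorts. Interpret $S$ by $\mathrm{Cl}(S)\times\{\bullet\}$, each $Q\,\delta$ by $\mathrm{Cl}(Q\,\delta)\times\{\bullet\}$, and each $g\,\delta$ by $\bullet$. These assignments respect $\approx$ by Lemma 2.2(3), and they meet the obligation over every observer.

A *premise* is an axiom whose type is a closed proposition of the form
$$H::=Q\,\bar u\ \mid\ \mathsf{False}\ \mid\ \mathsf{Id}\,B\,a\,b\ \mid\ H\wedge H\ \mid\ \Pi x{:}A.H\ \mid\ H\vee H\ \mid\ \exists x{:}S.H .$$
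Here $A$ is an arbitrary type or proposition, $S$ is a vocabulary sort, and $B$ is a vocabulary sort, an ontology class, $\mathsf{Entity}$ or $\mathsf{Nat}$.

A premise is *Harrop* if it is built without the last two productions. Examples are atomic observations, implications between atoms, all negations, and the decision axioms for Will's justification predicate $\mathsf{JB}$.

An environment is *saturated* if it is consistent, proves a disjunct of each closed disjunction it proves, and has a closed witness for each provable closed $\exists x{:}S.P$ over a vocabulary sort.

**Lemma 4.2 (Premises).** *Harrop premises meet the obligation over every consistent observer. All premises meet it over every saturated observer.*

*Proof.* We show by induction on $H$ that, for valid $\gamma$, if $H\gamma$ is provable then $H$ is true. For $Q\,\bar u$ this is the definition, and for $\mathsf{False}$ it is consistency.

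In a provable equation the classes agree. The values are both $\bullet$ unless $B=\mathsf{Nat}$. In that case the elements are those of two provably equal numerals, which coincide by consistency.

Conjunction is immediate. A provable $\Pi x{:}A.H$ has provable instances at all points, and these are true by induction. Saturation supplies a provable disjunct, or a witness $s$; in the latter case $(s,\bullet)\in\|S\|$. ∎

**Theorem 4.3 (Master canonicity).** *Let $\mathcal E$ contain $\mathsf{irrel}$, and let its axioms be among the basic axioms, description, a vocabulary and premises.*

1. *No premises: if there are no premises, then $\mathcal E$ has canonicity and numerical canonicity.*
2. *Harrop premises: the same holds if all premises are Harrop and $\mathcal E$ is consistent.*
3. *Arbitrary premises: $\mathcal E$ has canonicity if and only if it is saturated, if and only if it meets its obligation over itself.*

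*Proof.* For (2), apply Lemmas 4.1 and 4.2 and Theorem 3.6 with $\mathcal O=\mathcal E$. Part (1) is the same argument without Lemma 4.2.

For (3), saturation gives the obligation by the same lemmas, and the obligation gives canonicity by Theorem 3.6. Canonicity at $\mathsf{False}$, $\mathsf{Or}$ and $\mathsf{Exists}$ gives saturation. ∎

## 5 Evaluation & the Boundary at Excluded Middle

A principle such as $(P\to Q)\vee(Q\to P)$ asserts disjunctions without supplying a disjunct, so Theorem 4.3 does not cover it. We use all complete observers instead. Each proves that a given term equals some numeral, and an untyped evaluator shows that they all name the same one.

### 5.1 Evaluation by Erasure

Define $\triangleright_e$ on raw terms of $\mathcal E$. Keep $\beta$, projections, $\delta$, and $\iota$ for data families, and add
$$\mathsf J\,a\,C\,d\,b\,p\ \triangleright_e\ d,\qquad \mathsf{mk}\,a\ \triangleright_e\ a,\qquad \mathsf{lift}\,f\,h\,q\ \triangleright_e\ f\,q .$$
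For a subsingleton with a constructor, also add $\mathsf{rec}\,\bar p\,C\,f\,\bar\imath\,z\triangleright_e M_1$. Here forced fields are read from $\bar\imath$, and the other fields are replaced by a fixed closed term.

These rules are left-linear and do not overlap, so $\triangleright_e$ is confluent. Write $=_e$ for its conversion.

For a closed raw term $e$, define $e\Vdash v$ by recursion on the rank of $v$:

- $e\Vdash\mathsf{fun}\,\varphi$ if $e\,e'\Vdash\varphi(c,v)$ whenever $(c,v)\in\operatorname{dom}\varphi$ and $e'\Vdash v$.
- $e$ realizes a pair or record value if its projections realize the components.
- $e\Vdash\mathsf{con}_c((c_1,v_1),\dots,(c_m,v_m))$ if $e=_e c\,\bar p\,e_1\cdots e_m$ for some $\bar p$ and some $e_j\Vdash v_j$.
- $e\Vdash\mathsf{quo}\,Y$ if $e\Vdash v$ for some $(c,v)\in Y$.
- Every $e$ realizes every other value, including $\bullet$ and the values of types.

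This relation is invariant under $=_e$. A realizer of the value of a numeral $\bar n$ is $=_e\bar n$, and so reduces to $\bar n$.

**Lemma 5.1 (Adequacy).** *Let $\mathcal E$ meet its obligation over $\mathcal O$. Suppose every axiom is a proof, or is a quotient or vocabulary constant interpreted as in §4. Then every closed well-typed term of $\mathcal E$ realizes its value.*

*Proof.* First suppose that the constants of $t$ realize their values, that $[\![t]\!]\gamma$ is defined, and that a substitution $\eta$ realizes the values in $\gamma$. Then $t\eta\Vdash[\![t]\!]\gamma$, by induction on $t$. Proofs and type formers are trivial. Introductions use the $\beta$- and projection rules, eliminations use the definition of $\Vdash$, and $\mathsf J$ uses its new rule.

Now treat the constants in order. Definitions follow from the preceding paragraph. Proofs, type constants and vocabulary functions have final outputs that every term realizes. Constructors and $\mathsf{mk}$ are immediate. For $\mathsf{lift}$, a realizer of $\mathsf{quo}\,Y$ realizes the value of a member of $Y$, and $f$ has the required output there.

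For a recursor, induct on the stage used in Lemma 3.4. For a data family, a realizer of the major argument converts to the right constructor applied to realizers of the fields. For a subsingleton, the indices realize the forced fields, and anything realizes the proofs.

In both cases the application converts to an instance of $M_k$. Given realizers for $\Theta_j$, the instances of $\bar s_j$ and $y_j\,\Theta_j$ realize their values. By induction, the recursive calls realize theirs. The realizer of $f_k$ then yields a realizer of $\rho(\delta)$. ∎

### 5.2 Complete Observers & Certified Evaluation

A *scheme* is an axiom $\Pi P_1\cdots P_n{:}U_0.\ \phi$, where $\phi$ is built from the $P_i$ with $\mathsf{False},\wedge,\vee,\to$.

Let $\mathbf 3$ be the Heyting chain $0<\tfrac12<1$. In it, $a\to b$ is $1$ if $a\le b$ and is $b$ otherwise. Weak excluded middle $\neg P\vee\neg\neg P$ and the Gödel–Dummett law $(P\to Q)\vee(Q\to P)$ are valid in $\mathbf 3$.

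**Theorem 5.2 (Certified evaluation).** *Let $\mathcal E$ be consistent and contain $\mathsf{irrel}$. Let its axioms be among the basic axioms, a vocabulary, arbitrary premises, and schemes valid in $\mathbf 3$. For every closed $t:\mathsf{Nat}$ in $\mathcal E$ there is $n$ such that $t\triangleright_e^*\bar n$ and $\mathcal E$ proves $t=\bar n$.*

*Proof.* Call an observer *complete* if it is saturated and proves or refutes each of its closed propositions.

Every consistent extension of $\mathcal E$ by axioms has a complete extension, by the Henkin construction. Enumerate the closed propositions of the growing language, and add each one or its negation so as to keep consistency. With each added $\exists x{:}S.P$, add a fresh $s:S$ and a proof of $P[s/x]$. This also keeps consistency, since $\exists$ eliminates into $\mathsf{False}$. The union is complete.

Let $\mathcal O$ be complete. Under a valid valuation, give a proposition the grade
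$$1\ \text{ if true},\qquad \tfrac12\ \text{ if provable but not true},\qquad 0\ \text{ if unprovable}.$$
Provability in $\mathcal O$ respects the classical truth tables. By the rules for truth in §4, $\mathsf{False}$ has grade $0$, and $\wedge,\vee$ are graded by minimum and maximum.

An implication $P\to Q$ is true exactly when provability and truth both pass from $P$ to $Q$, that is, when the grade of $P$ is at most that of $Q$. Otherwise it has the grade of $Q$. So grades are computed in $\mathbf 3$.

Every scheme of $\mathcal E$ is therefore true at all valid valuations of its variables. It is also provable, being an axiom. With Lemmas 4.1 and 4.2, this shows that $\mathcal E$ meets its obligation over every complete observer.

By Theorem 3.6(3) and Lemma 5.1, each complete $\mathcal O$ has a number $n_{\mathcal O}$ such that $\mathcal O$ proves $t=\bar n_{\mathcal O}$ and $t\triangleright_e^*\bar n_{\mathcal O}$. Complete observers exist, and by confluence all these numbers are one number $n$.

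If $\mathcal E$ were consistent with $\neg(t=\bar n)$, a complete observer containing that axiom would be inconsistent. Hence $\mathcal E$ proves $\neg\neg(t=\bar n)$. Equality on $\mathsf{Nat}$ is provably decidable, so $\mathcal E$ proves $t=\bar n$. ∎

### 5.3 The Dichotomy

**Theorem 5.3 (Excluded middle is the exact boundary).** *Let the axioms of $\mathcal E_0$ be basic and include $\mathsf{irrel}$, propositional extensionality and quotients. Let $\mathcal E$ extend $\mathcal E_0$ by a set $\Phi$ of classically valid schemes. The following are equivalent:*

1. *$\mathcal E$ has numerical canonicity.*
2. *$\mathcal E$ does not prove $\Pi P{:}U_0.\ P\vee\neg P$.*
3. *Every scheme in $\Phi$ is valid in $\mathbf 3$.*

*When they hold, $\triangleright_e$ computes the numeral.*

*Proof.* Over an inconsistent observer every proposition is provable, so truth obeys the classical tables. Thus $\mathcal E$ meets its obligation there, and it is consistent. Theorem 5.2 now gives (3)⇒(1) and the last sentence.

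The implication (2)⇒(3) is Jankov's criterion [11]; we recall the argument. Under (2), the intermediate logic generated by $\Phi$ does not contain $P\vee\neg P$. In its Lindenbaum algebra, $d=P\vee\neg P$ satisfies $d\ne1$ and $\neg d=0$. So $\{0,d,1\}$ is a subalgebra isomorphic to $\mathbf 3$, and it validates $\Phi$.

For (1)⇒(2), suppose $\mathcal E$ proves excluded middle. Take $N$ and $Z$ from §1.2, with $Z$ an equation in $U_1$. We prove $N(\top)=N(\neg Z)$ by cases.

- If $Z$ holds, extensionality gives $\neg Z=\mathsf{False}$, and the goal becomes $Z$.
- If $\neg Z$ holds, extensionality gives $\neg Z=\top$, and the goal is reflexivity.

Let $e$ be the resulting closed proof. Let $h$ prove that the identity on $\mathsf{Nat}$ respects the relation defining $N(\neg Z)$. Put
$$t:=\mathsf{lift}\ (\lambda x{:}\mathsf{Nat}.x)\ h\ \bigl(\mathsf{cast}\ e\ (\mathsf{mk}\ \bar0)\bigr)\ :\ \mathsf{Nat}.$$

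We interpret $t$ twice over an inconsistent observer. First use Lemma 4.1. Whatever the truth value of $\theta$, the relation defining $N(\theta)$ generates equality. So $N(\theta)$ consists of the singleton $\sim$-classes of the numerals. Hence $Z$ is true, $\neg Z$ is not, and $t$ has the value of $\bar0$.

Now change the quotient only where the carrier has value $[\![\mathsf{Nat}]\!]$ and the relation is nowhere true. Let $\tau$ exchange the quotient values of $0$ and $1$. Keep the same quotient set, apply $\tau$ after $\mathsf{mk}$, and apply $\tau^{-1}$ before $\mathsf{lift}$.

All data have one identity class, so $\tau$ permutes the elements of the quotient. The quotient axioms therefore still meet the obligation, and the verification of the other axioms is unaffected. The sets $N(\theta)$ have not changed, so $Z$ is still true.

The $\mathsf{mk}$ in $t$ belongs to $N(\top)$ and is unchanged. The cast preserves its value. The $\mathsf{lift}$ belongs to $N(\neg Z)$ and applies $\tau^{-1}$. Thus $t$ now has the value of $\bar1$.

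By Theorem 3.6(1), a proof of $t=\bar n$ in $\mathcal E$ would be true in both interpretations. This would force both $n=0$ and $n=1$. ∎

*Remark 5.4 (Double negation).* The axiom $\neg\neg\,\Pi P.\,P\vee\neg P$ is a Harrop premise, and it is consistent with $\mathcal E_0$ by the first paragraph of the proof. By Theorem 4.3, adding it preserves canonicity at every inductive family.

## 6 Related Work & Conclusion

**Set models and untyped conversion.** The kernel and the theorem we extend are Will's [17]. From him, and from Miquel and Werner [14], we take the separation of proofs from data and the use of function graphs that record their domains. Proving preservation of defined values before soundness of typing is also his method. Least-fixed-point semantics for inductive families is standard [6].

**Gluing and canonicity.** Truth that entails provability is Kleene's slash, extended to higher-order systems by Friedman [9] and recast as the Freyd cover [13]. Harrop formulas [10] are its traditional class of harmless assumptions. Shulman [15, §13] glued along closed terms taken up to provable identity, and obtained canonicity up to homotopy for a truncated univalent theory. Our identity classes adapt that idea. Bocquet [3] proves homotopy canonicity for homotopy type theory, a result announced by Kapulkin and Sattler. Theorem 3.6 carries the method to a kernel with impredicativity, large subsingleton elimination, untyped conversion and subsumption, and it needs no function extensionality.

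**Axioms and erasure.** Coquand, Danielsson, Escardó, Norell and Xu [4] show that consistent negative axioms preserve numerical canonicity. Felicissimo et al. [7] prove consistency and forms of canonicity for an observational calculus with accessibility predicates. Observational casts come with laws for each type former, which the kernel's casts lack. Our evaluator follows program extraction [8], and Lemma 5.1 is a standard realizability argument. Recent correctness results for erasure include [1, 5, 16]; the quotient axioms follow Lean's [2], with a propositional computation rule. Theorem 5.2 shows that the erased result is provable in the original environment. Theorem 5.3 shows that this can fail even when the erased program terminates.

**Classical principles.** It is well known that excluded middle destroys canonicity when programs can branch on it [15, §1]. In our counterexample it occurs only inside a proof of an equation. To our knowledge, that example, the passage through complete observers, and the resulting dichotomy are new.

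**Conclusion.** Will's consistency theorem is one instance of a semantics parameterized by an observer, and other instances give canonicity and certified evaluation under the same set-theoretic hypothesis. The negative half of the dichotomy uses quotients and propositional extensionality; we make no claim about excluded middle without them. We do not prove strong normalization, and the proofs here have not been mechanized.
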